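\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LES}{\Lambda^{\text{ES}}}
\newcommand{\pport}{p^{\text{port}}}
\newcommand{\pmin}{p^{\text{min}}}
\newcommand{\pcs}{p^{\text{CS}}}
\newcommand{\proofin}[1]{See Appendix~\ref{#1}.}

\title{The Capacity Cost of Fair Online Power Allocation in EV Fast Charging Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oversubscribed fast charging station must divide a power cap among electric vehicles (EVs) whose requests change along their charge curves.
Recent online policies make this division envy-free and Pareto efficient at every instant.
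This paper determines what these two axioms can cost in capacity, the arrival rate up to which the queue is stable.
We work in continuous time, with Poisson arrivals of independent and identically distributed EVs.
If requests vary by a factor of at most $\kappa$, the axioms guarantee a fraction $(1+\kappa^{-1/2})/2$ of an upper bound that holds even for offline schedulers.
We prove that this fraction is tight for every number $n\ge2$ of ports.
The loss arises because fair sharing locks EVs into convoys: for curves that rise gradually and then step down, with nearly equal stage durations, a fair policy has essentially the same capacity as one that never redistributes unused power.
Dropping either axiom removes the loss in large conventional stations, provided that initial states of charge have a bounded density.
We propose \textsc{Ceil-Opap}, which uses no charge curve data, is envy-free and proportional at every instant, has zero session envy, and attains a fraction $1-\mathcal{O}(\sqrt{\log n/n})$ of the offline bound.
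Proportional scaling of requests, which is Pareto efficient, attains $1-\mathcal{O}(1/\sqrt n)$.
Each axiom alone is thus asymptotically free, while the two together can cost almost half of the capacity.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{fast} charging station (FCS) has two scarce resources: its ports and its grid connection. An electric vehicle (EV) uses them in changing proportions. Near the peak of its charge curve it wants more than its share of the power, and late in the session it holds a port while drawing little. A station uses both resources well when its EVs are at different stages of their sessions.

Saner, Soh, and Varvitsiotis \cite{saner} showed that power can be shared fairly without knowing any charge curve. Their policies, \textsc{Fair-Opap-C} for conventional stations and \textsc{Fair-Opap-M} for modular ones, read only the current requests. In every time-slot they are Pareto efficient and envy-free (up to one module in the modular case), and \textsc{Fair-Opap-C} is also free of envy over whole sessions under a mild condition. Both reach an efficiency score of 100\% in the experiments of \cite{saner}, whereas Equal Share (ES), which does not redistribute unused power, drops as low as 64\%.

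That score compares delivered power with current requests. The requests, however, are shaped by the policy's earlier decisions. If all EVs pass their peaks together and then taper together, the station is short of power at one moment and has power to spare at the next, and the score is still 100\%. What an operator needs to know is how many EVs per hour the station can sustain. How much of this \emph{capacity} does a fair policy give up against a scheduler that knows every charge curve? If there is a loss, is it due to the missing data or to the axioms?

We find the exact worst-case loss for large stations and show that it is due to the combination of the two axioms.

\subsection{Related Work}

Queueing models of power sharing among EVs were developed by Aveklouris, Vlasiou, and Zwart \cite{avz19,avz22}. Liu, Zhang, and Zhang \cite{liu} recently obtained asymptotically optimal policies for fairness at departure. In these models parking times are exogenous, and the power an EV can accept does not vary with its state-of-charge (SoC) until it is fully served. In the setting of \cite{saner}, an EV leaves when it is charged and its port passes to the next EV, so allocations affect the timing of all later requests.

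\textsc{Fair-Opap-C} computes the max-min fair allocation \cite{bg}. In bandwidth-sharing networks, max-min fairness costs no capacity: the network is stable at subcritical loads \cite{bm}, including for general flow sizes under mild conditions \cite{bramson10}. We show that this fails for a single shared resource once ports are finite and peak rates depend on progress. Instability at subcritical load is known for other disciplines in multiclass networks \cite{rs,bramson94}. We follow those works in exhibiting a reachable pattern that sustains itself. Losses of a factor of two are also familiar from adversarial scheduling \cite{graham,edmonds}, whereas our input is a Poisson stream of independent EVs.

The closest work on the mechanism concerns computing clusters. Rajasekaran \emph{et al.} \cite{raja} observed that fair bandwidth sharing can keep the bursts of training jobs overlapping, and that unfair sharing can separate them. Le Roux Tardif \cite{tardif} studies phase locking of such jobs under a shared power cap and traces it to delay in the throttling loop. Both are related to the classical theory of coupled oscillators \cite{ms}. For our capacity bound, the existence of a locked state is not enough. Locking must survive differences between EVs that do not shrink as the station grows, although the influence of each EV does.

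\subsection{Contributions}

All results are for the continuous-time model of Sec.~\ref{sec:prelim}, in which $\Lambda^*$ bounds the capacity of every scheduler, online or offline.

\begin{itemize}[left=0.4em]
\item We prove that envy-freeness and Pareto efficiency guarantee capacity $\frac12(1+\kappa^{-1/2})\Lambda^*$ when requests vary by a factor of at most $\kappa$, and that this is tight for every $n\ge 2$. The bad instances also defeat all policies that satisfy the axioms up to a small error, including fair modular policies with small enough modules.
\item Tightness follows from a convoy theorem. For ramp-and-step curves with nearly equal stage durations, every fair policy has essentially the capacity of ES. The permitted differences between EVs do not depend on $n$. For even $n$, we also show that identical EVs with a non-increasing curve can cause a loss of nearly one sixth.
\item We propose \textsc{Ceil-Opap} for conventional FCSs. It is envy-free, proportional, and session envy-free, and it knows neither the curves nor their distribution. When initial SoCs have a bounded density, its capacity is $(1-\mathcal{O}(\sqrt{\log n/n}))\Lambda^*$.
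\item Under the same assumption, we show that the Pareto efficient benchmark MEW of \cite{saner} has capacity $(1-\mathcal{O}(1/\sqrt n))\Lambda^*$, with an explicit bound for every $n$.
\end{itemize}

Sec.~\ref{sec:prelim} sets up the model, and Sec.~\ref{sec:fair} treats policies that satisfy both axioms. Sections~\ref{sec:ceil} and~\ref{sec:mew} keep one axiom each. Sec.~\ref{sec:disc} discusses the scope of the results, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and we drop the time argument when it is clear.

\subsection{System Model and Problem Setting}

We use the station of \cite{saner} in continuous time, the idealization of short time-slots. It has $n\ge2$ ports of rating $\pport$ and a constant cap $\pcs=nc$, where $c<\pport$ is the \emph{equal share}. The station starts empty, and EVs arrive as a Poisson process of rate $\lambda$. They wait in order of arrival, connect as soon as a port is free, and leave on reaching the target SoC $s^{\text{max}}$. The set of connected EVs is $\mathcal{E}$, and $Q(t)$ is the number waiting.

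An EV with battery capacity $B$, initial SoC $s^0$, and charge curve $\Psi$ needs energy $W=B(s^{\text{max}}-s^0)$. After absorbing energy $x\in[0,W)$ it requests
\[
\psi(x)=\min\{\Psi(s^0+x/B),\,\pport\}.
\]
The pair $(W,\psi)$ is its \emph{type}. Types are drawn independently of each other and of the arrivals from a distribution called the \emph{fleet}. Over the fleet, $W$ is bounded above and away from zero, $\psi\ge\pmin>0$, and the total variation of $\psi$ is bounded. Each $\psi$ is right-continuous and piecewise Lipschitz. A fleet has \emph{range} $\kappa$ if all its requests lie within a factor $\kappa$ of each other.

Let $r_i$ be the current request of EV $i$ and $p_i\in[0,r_i]$ the power it absorbs, so that $\sum_{i\in\mathcal{E}}p_i\le nc$. A \emph{policy} may use the fleet distribution and the history, which consists of past arrival times and the types of the EVs connected so far. An offline scheduler may also use the future.

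\subsection{Fairness Axioms}

We state the axioms of \cite{saner} with an error parameter, which lets us treat both architectures together.

\begin{definition}[$\sigma$-Fair Policy]\label{def:fair}
Let $0\le\sigma\le1/4$. A policy is $\sigma$-fair if, whenever an EV $i$ has $p_i<r_i$, the following hold:
\begin{enumerate}[left=0.4em]
\item \textbf{Envy-Freeness:} $p_j\le p_i+\sigma c$ for all $j\in\mathcal{E}$.
\item \textbf{Pareto Efficiency:} $\sum_{j\in\mathcal{E}}p_j\ge(1-\sigma)nc$.
\end{enumerate}
\end{definition}

For $\sigma=0$ these are the axioms for conventional FCSs. They determine \textsc{Fair-Opap-C}, which sets $p_i=\min(r_i,\omega)$ for the largest feasible level $\omega\in[\pcs/|\mathcal{E}|,\infty]$.

Now suppose that the cap consists of modules of rating $p^{\text{mdl}}\le\sigma c$. Envy-freeness up to one module gives the first condition. If some request is unmet, Pareto efficiency forces all modules to be assigned with less than one wasted per port, which gives the second. Hence \textsc{Fair-Opap-M} is $\sigma$-fair under any sorting rule.

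Summing the first condition over $j$ and using the second, we see that every $\sigma$-fair policy satisfies
\begin{equation}\label{eq:floor}
p_i\ge\min\{r_i,\,(1-2\sigma)c\}.
\end{equation}

We also use two further criteria from \cite{saner}. \emph{Proportionality} is implied by $p_i\ge\min(r_i,\pcs/|\mathcal{E}|)$. To define session envy, suppose that EV $i$ is offered the allocation of EV $j$ from the moment both are connected, and absorbs it according to its own curve. A policy has \emph{zero session envy} if, for every pair, this never puts $i$ ahead of its actual trajectory while both remain connected.

\subsection{Station Capacity}

\begin{definition}[Capacity]
A policy is stable at rate $\lambda$ if $\sup_t\E Q(t)<\infty$. Its capacity $\Lambda$ is the largest number such that it is stable at all rates $\lambda<\Lambda$.
\end{definition}

An EV that always receives $\min(r_i,\omega)$ occupies its port for
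\[
T(\omega)=\int_0^W\frac{dx}{\min(\psi(x),\omega)}.
\]
Our two reference rates are
\begin{equation}\label{eq:rates}
\Lambda^*=\min\Big\{\frac{nc}{\E W},\,\frac{n}{\E T(\infty)}\Big\},\qquad
\LES=\frac{n}{\E T(c)}.
\end{equation}
At rate $\Lambda^*$, either the power or the ports are exhausted. The rate $\LES$ is the throughput of ES when all ports are occupied.

\section{The Capacity of Fair Policies}\label{sec:fair}

\subsection{A Guarantee for Every Fleet}

\begin{theorem}\label{thm:lower}
No scheduler, online or offline, is stable at a rate above $\Lambda^*$. Every $\sigma$-fair policy has capacity at least $(1-2\sigma)\LES$. For a fleet of range $\kappa$,
\[
\LES\ge\tfrac12\big(1+\kappa^{-1/2}\big)\Lambda^*.
\]
\end{theorem}

\begin{proof}\proofin{app:lower}\end{proof}

This guarantee gives a fair policy no credit for redistributing unused power. Our main result is that it nevertheless cannot be improved.

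\subsection{Convoys and Tightness}

We consider curves that start below the equal share, rise gradually through it, and later step down across it.

\begin{definition}[Ramp-and-Step Fleet]\label{def:ramp}
Measure power in units of $c$ and time in units of a nominal session length. A \emph{shape} is a tuple of positive numbers $(a,b,\alpha,\beta,h)$ with $a+b<1$. A fleet is ramp-and-step with this shape and tolerance $\sigma$ if every type has points $0<x_1<x_2<W$ that divide its session into three stages:
\begin{enumerate}[left=0.4em]
\item \textbf{Start-up:} $h\le\psi(x)\le1-\alpha(x_1-x)$ on $[0,x_1)$.
\item \textbf{Bulk:} $\alpha(x-x_1)\le\psi(x)-1\le\beta(x-x_1)$ on $[x_1,x_2)$.
\item \textbf{Taper:} $h\le\psi(x)\le1-h$ on $[x_2,W)$.
\end{enumerate}
At power $\min(\psi,1)$, the three stages last within $\sigma$ of $a$, $b$, and $1-a-b$, respectively.
\end{definition}

Only the stage durations need to be close. Different EVs may have very different peak powers, and their curves may be irregular within the stated bounds.

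\begin{theorem}\label{thm:convoy}
For every shape and every $\varepsilon>0$ there is $\sigma>0$ with the following property. For every $n\ge2$, every ramp-and-step fleet with that shape and tolerance $\sigma$, and every $\sigma$-fair policy, $Q(t)\to\infty$ almost surely whenever $\lambda\ge(1+\varepsilon)\LES$.
\end{theorem}

\begin{proof}\proofin{app:convoy}\end{proof}

To see the mechanism, take two ports whose sessions differ by a small lag $y$. The leader gains only $\mathcal{O}(y^2)$ as it enters the bulk stage, since its request is then barely above the equal share. Envy-freeness next keeps both EVs at the same power. When the leader steps down, Pareto efficiency hands the released power to the follower, and the lag shrinks by a constant factor. The next two EVs inherit the smaller lag, so the ports stay in step.

With many ports, a single leader releases only $\mathcal{O}(1/n)$ power per follower. This cannot offset a fixed tolerance $\sigma$, and ports can escape from the front of the convoy. The proof shows that an escaped port soon gains a full session and rejoins at the rear. Ports that linger just ahead of the convoy, on the other hand, release enough power between them to pull it together.

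\begin{corollary}\label{cor:tight}
For every $\kappa>1$ and $\varepsilon>0$ there are $\sigma>0$ and a fleet of range $\kappa$, with $\pport=c\sqrt\kappa$, such that for all $n\ge2$ every $\sigma$-fair policy has capacity at most
\[
\Big(\tfrac12\big(1+\kappa^{-1/2}\big)+\varepsilon\Big)\Lambda^*.
\]
The fleet consists of one EV model whose initial SoC is uniform on a short interval.
\end{corollary}

\begin{proof}
Let $c=1$. Take a curve that rises linearly from $\kappa^{-1/2}$ to $\kappa^{1/2}$ over energy $\zeta$, stays there for energy $1$, and then equals $\kappa^{-1/2}$ for energy $\kappa^{-1/2}$. Each EV starts at a uniform point in the first $\zeta'<\zeta$ units of this curve. As $\zeta\to0$, both $W$ and $T(\infty)$ tend to $1+\kappa^{-1/2}$, while $T(1)\to2$. Hence $\LES/\Lambda^*\to\frac12(1+\kappa^{-1/2})$.

Fix a small $\zeta$. After a change of time unit, the fleet is ramp-and-step with a fixed shape and with a tolerance that tends to zero with $\zeta'$. Theorem~\ref{thm:convoy} applies once $\zeta'$ is small.
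\end{proof}

\subsection{Non-Increasing Charge Curves}

Some loss occurs even when requests never rise within a session. In the next example, the ports form two convoys that hold each other in place.

\begin{theorem}\label{thm:taper}
For every $\varepsilon>0$ there is a single EV type with a non-increasing three-level curve such that, for every even $n$, \textsc{Fair-Opap-C} has $Q(t)\to\infty$ almost surely whenever $\lambda\ge(5/6+\varepsilon)\Lambda^*$.
\end{theorem}

\begin{proof}\proofin{app:taper}\end{proof}

For such a fleet, starting one unthrottled session every $1/\lambda'$ time units uses at most $\lambda'W+\pport$ power and $\lambda'T(\infty)+1$ ports. A staggered schedule therefore attains $(1-\mathcal{O}(1/n))\Lambda^*$.

\section{Ceil-Opap: An Envy-Free Policy with Asymptotically Optimal Capacity}\label{sec:ceil}

The convoy is held together by a level $\omega$ that reacts at once to every change of request. Under a fixed common ceiling, the ports would instead evolve independently and drift apart. This needs some randomness in the session lengths.

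\begin{definition}[Diffuse Fleet]
A fleet is diffuse if the variables $T(\omega)$, $\omega\ge c$, have densities with a common bound.
\end{definition}

Since $|\partial T(\omega)/\partial s^0|\ge B/\pport$, a fleet is diffuse whenever $s^0$ has a uniformly bounded density given $(B,\Psi)$. This covers the fleet simulated in \cite{saner} and the fleet of Corollary~\ref{cor:tight}.

Two difficulties remain. The right ceiling depends on the unknown fleet. Moreover, any ceiling above $c$ lets an existing convoy reach the station cap, which couples the ports again. \textsc{Ceil-Opap} therefore restarts periodically from the ceiling $c$, at which the cap never restricts a port. It raises the ceiling in small steps while the measured load leaves room, in the spirit of probing in congestion control \cite{jacobson}, and then holds it. Alg.~\ref{alg:ceil} gives the details. In any fixed unit of time, its parameters are
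\[
\xi=\frac{\pport}{c}\sqrt{\frac{8\ln n}{n}},\qquad\tau=(\ln n)^2.
\]

\begin{algorithm}
\SetAlgoLined
\LinesNumbered
\KwIn{$n$, $c$, $\pport$, requests $\{r_i\}$, whether $Q>0$.}
\For{$k=0,1,2,\dots$, \textnormal{at time} $k\tau$}{
\uIf{$n$ \textnormal{divides} $k$}{$\bar\omega\leftarrow c$;\ \ $\mathit{probe}\leftarrow\text{true}$;}
\uElseIf{$\mathit{probe}$, $\bar\omega<\pport$, \textnormal{and} $\sum_i\min(r_i,\bar\omega)\le(1-4\xi)nc$}{$\bar\omega\leftarrow(1+\xi)\bar\omega$;}
\Else{$\mathit{probe}\leftarrow\text{false}$;}
Until time $(k+1)\tau$, run \textsc{Fair-Opap-C} on $\{\min(r_i,\bar\omega)\}$ while $Q>0$, and on $\{r_i\}$ while $Q=0$;
}
\caption{\textsc{Ceil-Opap}.}\label{alg:ceil}
\end{algorithm}

Each allocation takes $\mathcal{O}(n\log n)$ time. The policy coincides with \textsc{Fair-Opap-C} whenever nobody is waiting.

\begin{theorem}\label{thm:ceil}
In a conventional FCS, \textsc{Ceil-Opap} is envy-free and proportional at all times and has zero session envy. For every $c$, $\pport$, and diffuse fleet there is $n_0$ such that, for all $n\ge n_0$, its capacity is at least $(1-6\xi)\Lambda^*$.
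\end{theorem}

\begin{proof}\proofin{app:ceil}\end{proof}

\section{MEW: A Pareto Efficient Policy with Asymptotically Optimal Capacity}\label{sec:mew}

One can keep Pareto efficiency instead. The Maximum Egalitarian Welfare (MEW) benchmark of \cite{saner} maximizes $\min_i p_i/r_i$. In a conventional FCS it scales all requests by a common factor:
\[
p_i=r_i\Big/\max\Big\{1,\frac1{nc}\sum_{j\in\mathcal{E}}r_j\Big\}.
\]
This is not envy-free, since a throttled EV envies any EV with a larger request. A common slowdown, however, is only a change of clock, so it cannot bring ports into step. Time changes of this kind are standard for product-form queues \cite{kelly}.

\begin{theorem}\label{thm:mew}
For every diffuse fleet and every $n\ge2$, the capacity of MEW in a conventional FCS is at least
\[
\Big(1+\frac{\pport-\pmin}{4c\sqrt n}\Big)^{-1}\Lambda^*.
\]
\end{theorem}

\begin{proof}\proofin{app:mew}\end{proof}

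\section{Discussion}\label{sec:disc}

The fleet of Corollary~\ref{cor:tight} is diffuse and does not depend on $n$. On this one fleet, as the station grows, \textsc{Ceil-Opap} and MEW approach the offline optimum, while policies that satisfy both axioms stay near a fraction $\frac12(1+\kappa^{-1/2})$ of it. Knowledge of the curves does not help the latter policies, and the former do not need it.

A gap already exists at the size studied in \cite{saner}. Take ten 100~kW ports, a 500~kW cap, and requests between 25 and 100~kW. The worst-case capacity of \textsc{Fair-Opap-C} over diffuse fleets is exactly $0.75\,\Lambda^*$, whereas MEW always has at least $0.89\,\Lambda^*$.

The results have three limits. First, the tolerance in Theorem~\ref{thm:convoy} is small, so the theorem describes fleets with regular sessions and predicts no loss for the mixed fleet of \cite{saner}. Its modular case needs modules much smaller than those simulated there. Second, the proof starts a convoy from a rush of arrivals, which may take very long to occur under Poisson traffic. A station that opens with a long queue, however, is in that state immediately. Third, Theorem~\ref{thm:ceil} is asymptotic and gives no useful capacity bound at ten ports.

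\section{Conclusion}\label{sec:concl}

Requiring envy-freeness and Pareto efficiency at every instant guarantees a fraction $\frac12(1+\kappa^{-1/2})$ of the capacity bound of a fast charging station, and no more in the worst case. In large conventional stations with diffuse fleets, either axiom alone is compatible with almost full capacity. In particular, an operator can keep exact envy-freeness over instants and sessions, use no charge curve data, and asymptotically match an offline scheduler, by leaving some power unused while EVs are waiting. The best capacity of envy-free policies in small stations remains open.

\appendix

\subsection{Two Stability Criteria}\label{app:criteria}

The number of departures in an interval of given length is bounded, because $W$ is bounded away from zero. A long enough queue therefore keeps every port occupied throughout the interval. We call such an interval \emph{saturated}. The types of waiting EVs are independent of the history, so in a saturated interval we may feed each port from its own independent sequence of types.

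Suppose that the session of each EV lasts at most $S\le S_{\max}$, where $S$ is a function of its type. The sessions that a port starts in a saturated interval of length $t$ cover all but at most $S_{\max}$ of it, and each start follows a departure. By Wald's identity, given any history,
\begin{equation}\label{eq:wald}
\E[\text{departures from the port}]\ge(t-S_{\max})/\E S.
\end{equation}

\begin{lemma}[Drift]\label{lem:drift}
Suppose that for some $H>0$, whenever $Q(kH)$ exceeds a fixed threshold, the conditional expected number of departures in $(kH,(k+1)H]$ is at least $\lambda'H$. Then the capacity is at least $\lambda'$.
\end{lemma}

\begin{proof}
We use the argument of \cite{hajek}. Let $\lambda<\lambda'$ and $X_k=Q(kH)$. The increments of $X_k$ are bounded in absolute value by a constant plus a Poisson variable. Above a threshold, their conditional mean is at most $-(\lambda'-\lambda)H$. For small $\theta>0$, Taylor expansion gives $\E e^{\theta X_{k+1}}\le\varrho\,\E e^{\theta X_k}+K$ with $\varrho<1$ and $K<\infty$. Hence $\E X_k$ is bounded, and so is $\E Q(t)$.
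\end{proof}

\begin{lemma}[Trap]\label{lem:trap}
Consider a $\sigma$-fair policy and constants $\lambda'<\lambda$ and $K_0$. Suppose that for every $K_1$, a set of arrival patterns on a bounded interval, of positive probability, takes the empty station to a state with two properties. At least $K_1$ EVs are waiting, and at most $\lambda't+K_0$ EVs depart in the next $t$ time units, for all $t$ until the queue empties and whatever the types. Then $Q(t)\to\infty$ almost surely.
\end{lemma}

\begin{proof}
Suppose $Q(k)\le K$ at an integer time $k$. By \eqref{eq:floor}, a bounded period without arrivals empties the station. Let the stated pattern follow. For large $K_1$, the strong law shows that with positive probability the number of later arrivals exceeds $\lambda't+K_0-K_1$ for all $t$, by a margin tending to infinity. The queue then never empties and tends to infinity.

Thus the conditional probability of $\{Q\to\infty\}$ at time $k$ is at least some $\pi_K>0$ on $\{Q(k)\le K\}$. Departures per unit time are bounded, so if $Q\not\to\infty$ then $Q(k)\le K$ infinitely often for some $K$. By L\'evy's zero-one law, the conditional probability tends to zero almost surely on that event. The event is therefore null.
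\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The EVs that arrive by time $t$ need expected energy $\lambda t\,\E W$. At most $nct$ has been delivered, and the rest is owed to at most $Q(t)+n$ EVs. Stability therefore requires $\lambda\E W\le nc$. Each EV occupies a port for at least $T(\infty)$, and the same count gives $\lambda\E T(\infty)\le n$.

By \eqref{eq:floor}, a session under a $\sigma$-fair policy lasts at most $T(c)/(1-2\sigma)$. The second claim follows from \eqref{eq:wald} and Lemma~\ref{lem:drift} as $H\to\infty$.

For the third claim, let $U$ be the value of $1/\psi$ at a random unit of energy, that is, $\E g(U)=\E\int_0^Wg(1/\psi(x))\,dx/\E W$. Then $U\in[A,\kappa A]$ for some $A>0$. With $\mu=\max(\E U,1/c)$,
\[
\frac{\Lambda^*}{\LES}=\frac{\E\max(U,1/c)}{\mu}\le1+\frac{\E(U-\mu)^+}{\mu}.
\]
The last term vanishes if $\mu\ge\kappa A$. Otherwise, bound $(U-\mu)^+$ by its chord on $[A,\kappa A]$ and use $\E U\le\mu$:
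\begin{align*}
\frac{\E(U-\mu)^+}{\mu}&\le\frac{(\kappa A-\mu)(\mu-A)}{(\kappa-1)A\mu}\\
&=\frac{\kappa+1-\kappa A/\mu-\mu/A}{\kappa-1}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align*}
Hence $\Lambda^*/\LES\le2\sqrt\kappa/(\sqrt\kappa+1)$. $\square$

\subsection{Proof of Theorem \ref{thm:convoy}}\label{app:convoy}

We use the units of Def.~\ref{def:ramp}. For a sufficiently small $\delta>0$, set
\[
w=\delta^{3/2},\qquad\sigma=\delta^3,\qquad q=\lfloor\delta n\rfloor.
\]
Constants, including those in $\mathcal{O}(\cdot)$, depend only on the shape, and $o(\cdot)$ refers to $\delta\to0$. Until the last step, all ports are occupied and the sequence of types is arbitrary.

\subsubsection{Local Estimates}

Each port alternates between a \emph{burst}, which is a bulk stage, and a \emph{rest}, which is a taper followed by the next EV's start-up. By \eqref{eq:floor}, power is at least $h$ at all times and lies in $[1-2\sigma,1+2\beta]$ during a burst. A burst delivers energy $b+\mathcal{O}(\sigma)$, and a rest lasts $1-b+\mathcal{O}(\sigma)$. If the next burst of a resting port is at least $v\le1$ time units away, then
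\begin{equation}\label{eq:rest}
r_i\le1-\gamma_0v,\qquad\gamma_0:=h\min(\alpha,1).
\end{equation}
Let $\omega(t)=\max_jp_j(t)$. Envy-freeness gives $\min(r_i,\omega-\sigma)\le p_i\le\omega$.

\begin{lemma}[Power levels]\label{lem:level}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $0\le u\le1/2$. If all but at most $un$ ports request more than $1+2u$, then $\omega\le1+2u+\sigma$, and each port with such a request receives at least $\omega-\sigma$.
\item If $l$ ports request at most $1-\eta$, then every port has $p_i\ge\min(r_i,\,1+\eta l/n-3\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\omega-\sigma>1+2u$, the total power exceeds $(1-u)(1+2u)n\ge n$. So $\omega-\sigma\le1+2u$, and both claims follow.

(ii) Suppose $p_i<r_i$. Every port receives at most $p_i+2\sigma$, and this number is at least $1$ by \eqref{eq:floor}. Hence $(1-\sigma)n\le n(p_i+2\sigma)-\eta l$.
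\end{proof}

\subsubsection{One Cycle of a Convoy}

Fix the constants
\[
t_2=\frac{b}{4+8\beta},\quad s=\min\Big\{\frac18,\frac{\alpha t_2}{20}\Big\},\quad\eta=\frac{\gamma_0(1-b)}{2},
\]
and a constant $0<d\le\min\{t_2/2,\,a/2,\,(1-b)/20\}$, which is restricted once more below. The number $\delta$ is chosen after all of these.

There is a \emph{convoy at time $t_0$} if all ports are occupied from time $t_0-d$ on, and a set of $n-q$ ports, the \emph{core}, start bursts in $[t_0,t_0+w]$. Number the bursts of each core port $0,1,2,\dots$ from that one. Let $k=\lfloor sn\rfloor+1$, and let $\rho_m$ be the $k$th smallest start time of burst $m$ in the core.

For any other port, burst $0$ is the first one that starts at or after $\rho_0-d$. Later bursts are numbered consecutively, with one exception. If the burst due to get number $m$ starts before $\rho_m-d$, it is skipped and the next one gets number $m$. We then say that the port \emph{escapes} in cycle $m$.

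The \emph{lag} $y_{i,m}$ is the start time of burst $m$ of port $i$ minus $\rho_m$. A port is \emph{late} if its lag exceeds $2w$. Let $u_m$ be the fraction of ports that are late, and put $e_m=(w+u_m)^2$. Note that $\sigma=w^2\le e_m$.

\begin{lemma}[One cycle]\label{lem:cycle}
There is a constant $\gamma\in(0,1)$ with the following property. Suppose that in cycle $m$ all lags lie in $[-d,1-d/2]$ and all core lags lie in $[-2w,2w]$. For a port with lag $y$, let $y'$ be the start time of its next burst, before any skipping, minus $\rho_{m+1}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\rho_{m+1}-\rho_m=1+\mathcal{O}(\delta)$.
\item If $y\le0$, then $y-\mathcal{O}(y^2+e_m)\le y'\le\mathcal{O}(e_m)$ and $y'\ge-2d$.
\item If $y\ge0$, then $-\mathcal{O}(e_m)\le y'\le(1-\gamma)y+\mathcal{O}(e_m)$.
\item If more than $q$ ports have lags in $[-d,-w/8]$, then each core port among them has $y'\ge y+\gamma\delta w-\mathcal{O}(e_m)$.
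\end{enumerate}
\end{lemma}

\begin{proof}
Shift time so that $\rho_m=0$, and write $u=u_m\le\delta$ and $e=e_m\le4\delta^2$. Let $z_i(t)$ be the energy that port $i$ has received in burst $m$, and let $f_i$ be the end of that burst. Let $f$ be the $k$th smallest $f_i$ in the core. All rests have the same length up to $\mathcal{O}(\sigma)$, so
\begin{equation}\label{eq:yprime}
\rho_{m+1}=f+1-b+\mathcal{O}(\sigma),\quad y'=f_i-f+\mathcal{O}(\sigma).
\end{equation}
Call a port \emph{near} if $|y|\le d$.

\emph{Common progress.} Put $t_1=3w+4u/\alpha$. No near port ends its burst by time $t_2$, because $(1+2\beta)(t_2+d)\le3b/8$. On $[t_1,t_2]$, every port that is not late has $z_i\ge(t_1-2w)/2$ and so requests more than $1+2u$. Lemma~\ref{lem:level}(i) gives $\omega=1+\mathcal{O}(u+\sigma)$ there.

From time $t_2$ to the end of its burst, a near port has $z_i\ge t_2/4$ and so requests more than $1+4s$. Before time $f$, at most $sn$ core ports have ended their bursts, and $q\le sn$. Lemma~\ref{lem:level}(i), with $2s$ in place of $u$, shows that on $[t_2,f)$ we have $\omega\le2$ and every near port still in its burst receives $\omega-\mathcal{O}(\sigma)$. Also $\omega\ge1-2\sigma$ on $[t_1,f)$.

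Define $Z(t)=t_1+\int_{t_1}^t\omega$. We claim that every near port satisfies
\begin{equation}\label{eq:common}
z_i(t)=Z(t)-y+\mathcal{O}(y^2+e),\quad t_2\le t\le\min(f,f_i).
\end{equation}
Let $t'=t_1+y^+\le t_2$. The interval $[y,t']$ has length $\mathcal{O}(|y|+w+u)$. On it the port's power lies between $1-2\sigma$ and $1+\beta z_i$, so $z_i(t')=t'-y+\mathcal{O}(y^2+e)$. The bound on $\omega$ gives $Z(t')=t'+\mathcal{O}(y^2+e)$. After $t'$ the port requests more than $1+2u$, so it receives $\omega-\mathcal{O}(\sigma)$ on $[t',t_2]$ as well as afterwards. This proves \eqref{eq:common}.

At least $k$ core ports have $f_i\le f$, and fewer than $k$ have $y<0$. So some core port has $f_i\le f$ and $y\ge0$. Likewise, some core port has $f_i\ge f$ and $y\le0$. Applying \eqref{eq:common} to these two ports gives $Z(f)=b+\mathcal{O}(e)$. Hence every near port satisfies
\begin{align}
\int_{f_i}^{f}\omega&=-y+\mathcal{O}(y^2+e)&&\text{if }f_i\le f,\label{eq:early}\\
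\int_{f}^{f_i}p_i&=y+\mathcal{O}(y^2+e)&&\text{if }f_i\ge f.\label{eq:after}
\end{align}
The constants so far do not depend on $d$. We take $d$ so small that these $\mathcal{O}(y^2)$ terms are at most $\eta s|y|/4$ in absolute value. Then $|f_i-f|\le4d$ for all near ports. By \eqref{eq:rest}, a near port requests at most $1-\eta$ from time $f_i$ until time $f+4d$.

\emph{Part (a).} By \eqref{eq:early} and \eqref{eq:after}, all core bursts end at $f+\mathcal{O}(w)$. From $t_2$ until the first of them ends, Lemma~\ref{lem:level}(i) applies with $\delta$ in place of $u$. So $Z(f)=f+\mathcal{O}(\delta)$ and $f=b+\mathcal{O}(\delta)$. With \eqref{eq:yprime}, this gives (a). It also shows that every core port rests from time $b+\mathcal{O}(\delta)$ to time $1+\mathcal{O}(\delta)$.

\emph{Part (b).} If $f_i\ge f$, then \eqref{eq:after} gives $f_i-f=\mathcal{O}(e)$. Otherwise \eqref{eq:early} and $\omega\ge1-2\sigma$ give $f-f_i\le|y|+\mathcal{O}(y^2+e)\le3d/2$. Now use \eqref{eq:yprime}.

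\emph{Part (c), near ports.} If $f_i\le f$, then \eqref{eq:early} gives $f-f_i=\mathcal{O}(e)$. Otherwise, throughout $[f,f_i)$, at least $k>sn$ ports request at most $1-\eta$. Lemma~\ref{lem:level}(ii) gives $p_i\ge1+\eta s/2$, and \eqref{eq:after} yields
\[
0\le f_i-f\le\frac{1+\eta s/4}{1+\eta s/2}\,y+\mathcal{O}(e).
\]

\emph{Part (c), other ports.} Let $d<y\le1-d/2$. If $y<f$, the port receives at most $Z(f)-Z(y)\le b-d/2$ in $[y,f]$. Hence $f_i\ge f$ in all cases, which gives the lower bound.

For the upper bound, we show that the burst is shorter than $b$ by a constant. If it lasts at most $b-d/16$, this is immediate. Otherwise it covers the interval
\[
\big[\max(y,b)+d/16,\ \min(y+b,1)-d/16\big],
\]
whose length is $\min(b,y,1-y,1-b)-d/8\ge d/4$. On this interval the port requests at least $1+\alpha d/32$. The core, which contains at least half of the ports, is resting, and by \eqref{eq:rest} its requests are at most $1-\gamma_0d/32$. By Lemma~\ref{lem:level}(ii), $p_i$ exceeds $1$ by a constant there. Since $p_i\ge1-2\sigma$ in the remainder of the burst, the claim follows. By (a), $y-y'$ is at least a positive constant, and so $y'\le(1-\gamma)y$ for small $\gamma$.

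\emph{Part (d).} For a port with lag in $[-d,-w/8]$, the right side of \eqref{eq:after} is negative, because $e=o(w)$. So \eqref{eq:early} applies, and its right side is at least $w/20$. As $\omega\le2$, the port ends its burst by time $f-w/40$. Thus more than $\delta n$ ports request at most $1-\eta$ on $[f-w/40,f)$. Lemma~\ref{lem:level}(ii), applied to a core port that is still in its burst, gives $\omega\ge1+\eta\delta-3\sigma$ there. For a core port as in (d), \eqref{eq:early} now gives
\[
-y+\mathcal{O}(e)\ge(f-f_i)+\eta\delta w/40,
\]
and \eqref{eq:yprime} completes the proof.
\end{proof}

\subsubsection{Regeneration of the Convoy}

Set
\[
N=\Big\lceil\frac2\gamma\ln\frac1\delta\Big\rceil,\quad M_1=\Big\lceil\frac{2}{\gamma\delta}\Big\rceil,\quad M=M_1+N.
\]

\begin{lemma}[Regeneration]\label{lem:regen}
A convoy at time $t_0$ is followed by a convoy, possibly with a different core, at a time $t_0'=t_0+(1+\mathcal{O}(\delta))M$. Each port starts at most $M+2$ bursts in $[t_0,t_0')$.
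\end{lemma}

\begin{proof}
We first show by induction that, through cycle $M$, the hypothesis of Lemma~\ref{lem:cycle} holds and no port escapes twice. An occupied port always starts a burst within $1+\mathcal{O}(\sigma)$ time units, so this is true in cycle $0$. Suppose that it is true through cycle $m<M$.

A port that escapes has $-2d\le y'<-d$, and its next burst starts between $1-b-\mathcal{O}(\sigma)$ and $1+\mathcal{O}(\sigma)$ later. Its new lag thus lies in $[0,1-d/2]$. By (b) and (c), all other lags stay in $[-d,1-d/2]$ and satisfy
\begin{equation}\label{eq:pos}
y_{i,j+1}^+\le(1-\gamma)y_{i,j}^++\mathcal{O}(\delta^2),\qquad j\le m.
\end{equation}
After $N$ cycles without an escape, a port therefore has $y^+=\mathcal{O}(\delta^2)\le w/4$. So each of the $q$ ports outside the core is late in at most $2N$ of the cycles $0,\dots,m$. This gives $\sum_{j\le m}u_j^2\le2N\delta^2$ and
\begin{equation}\label{eq:errsum}
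\sum_{j\le m}e_j\le2Mw^2+4N\delta^2=o(w).
\end{equation}
By (b) and (c), $y^-$ grows by at most $\mathcal{O}(e_j)$ in cycle $j$ as long as $y^-\le2w$. Hence, for $j\le j'\le m+1$,
\begin{equation}\label{eq:neg}
y_{i,j}^-\le w\quad\Longrightarrow\quad y_{i,j'}^-\le y_{i,j}^-+w/8.
\end{equation}
Core lags start in $[-w,w]$, so by \eqref{eq:pos} and \eqref{eq:neg} they lie in $[-2w,2w]$ in cycle $m+1$. A port has $y^-=0$ on escaping, so by \eqref{eq:neg} it does not escape again. This completes the induction.

Let $\mathcal{A}$ be the set of ports with lag below $-w/4$ in cycle $M_1$. By \eqref{eq:neg}, their lags were below $-w/8$ in all earlier cycles. If $|\mathcal{A}|>q$, then $\mathcal{A}$ contains a core port, and (d) applies to it in each of these cycles. By \eqref{eq:errsum}, its lag in cycle $M_1$ is at least $-w+M_1\gamma\delta w-o(w)>0$, a contradiction. So $|\mathcal{A}|\le q$.

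By \eqref{eq:neg}, the ports outside $\mathcal{A}$ have lags at least $-3w/8$ in cycles $M_1,\dots,M$, and none of them escapes after cycle $M_1$. By \eqref{eq:pos}, their lags in cycle $M$ are at most $w/4$. Any $n-q$ of them form a convoy at $t_0'=\rho_M-w/2$, and (a) gives the estimate of $t_0'$. The only bursts of a port that can start in $[t_0,t_0')$ are those numbered $0,\dots,M$ and one skipped burst.
\end{proof}

\subsubsection{Instability}

We iterate Lemma~\ref{lem:regen} and use $1/M=\mathcal{O}(\delta)$. In the $t$ time units after a convoy, at most $\lambda't+\mathcal{O}(nM)$ EVs depart, where $\lambda'=(1+\mathcal{O}(\delta))n$. If the queue empties, the bound still holds up to that moment, since the trajectory can be continued with additional EVs under \textsc{Fair-Opap-C}. As $\LES=(1+\mathcal{O}(\sigma))n$, we have $\lambda'<(1+\varepsilon)\LES$ once $\delta$ is small in terms of the shape and $\varepsilon$.

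Finally, let $n+K_1$ EVs reach the empty station within $\sigma$ time units. The first $n$ start their bursts $a+\mathcal{O}(\sigma)$ after the first arrival. Since $\sigma=o(w)$ and $d\le a/2$, they form a convoy. Lemma~\ref{lem:trap} completes the proof. $\square$

\subsection{Proof of Theorem \ref{thm:taper}}\label{app:taper}

Let $c=1$, let $0<\zeta\le1/4$, and put $P=\pport=2-\zeta$. The curve has a top stage at power $P$ for energy $2+P\zeta$, a middle stage at power $1$ for energy $3-\zeta$, and a tail at power $\zeta$ for energy $\zeta$. Then $W=5+P\zeta$ and $T(\infty)=4+2/P$, so $\Lambda^*/n\to1/5$ as $\zeta\to0$. The middle stage and the tail are never throttled, and they last $3-\zeta$ and $1$.

Split the ports into two halves. \emph{Wave} $m$ consists of one session on each port of a half, and wave $m+2$ follows it on the same ports. Fix $w>0$ much smaller than $\zeta$. Suppose that waves $m$ and $m+1$ leave the top stage during $[x_m,x_m+w]$ and $[x_{m+1},x_{m+1}+w]$, and that $D=x_{m+1}-x_m$ satisfies $|D-3|\le\zeta/2$. We show that, while the queue is nonempty, the same holds for waves $m+1$ and $m+2$.

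Wave $m+2$ connects during $[t,t+w]$, where $t=x_m+4-\zeta$. Wave $m+1$ is then in the middle stage. It enters the tail during $[t+D-1,\,t+D-1+w]$ and stays connected at least until $t+D$. All members of wave $m+2$ that are in the top stage receive the same power, which lies in $[1,P]$. This power is $1$ on $[t+w,\,t+D-1)$, and it is $P$ on $[t+D-1+w,\,t+D)$ because $P+\zeta=2$.

At time $t+D-1+w$, the energies of these EVs are $D-1+\mathcal{O}(w)<2+P\zeta$ and differ by at most $Pw$. They therefore leave the top stage at power $P$, within $w$ of each other and before $t+D$, beginning at
\[
x_{m+2}=t+2+\zeta+(1-1/P)(D-3)+\mathcal{O}(w).
\]
Hence $x_{m+2}-x_{m+1}-3=-(D-3)/P+\mathcal{O}(w)$, with an absolute constant. Since $P\ge7/4$, this is at most $\zeta/2$ in absolute value. By induction, each port completes sessions at a rate of at most $1/(6-\zeta)$.

To start the pattern, let $n/2$ EVs reach the empty station within $w$ time units. They are not throttled, and they leave the top stage during a known interval $[x_0,x_0+w]$. Let the next $n/2+K_1$ EVs arrive during $[x_0+1-\zeta,\,x_0+1-\zeta+w]$. The calculation above applies to wave $1$ with $D=3$. Lemma~\ref{lem:trap}, with $\lambda'=n/(6-\zeta)$ and $\zeta$ small, gives the theorem. $\square$

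\subsection{Proof of Theorem \ref{thm:ceil}}\label{app:ceil}

\subsubsection{Fairness}

The ceiling applies only when all $n$ ports are occupied, and it is at least $c$. So $p_i=\min(r_i,\omega(t))$ for a common level $\omega(t)\ge\pcs/|\mathcal{E}|$. This gives envy-freeness and proportionality.

Zero session envy is the continuous-time form of \cite[Theorem~3]{saner}. The actual energy $x$ of EV $i$ and its energy $\tilde x$ under another EV's allocation satisfy $\dot x=\min(\psi(x),\omega)$ and $\dot{\tilde x}\le\min(\psi(\tilde x),\omega)$. Suppose that $\tilde x>x$ at some time, and take the last earlier time at which they agree. Just after it, both lie in one Lipschitz piece of $\psi$. Gr\"onwall's inequality gives $\tilde x\le x$ there, a contradiction.

\subsubsection{A Single Port}

From here on, constants may depend on the fleet, $c$, and $\pport$, and $o(\cdot)$ refers to $n\to\infty$. Let $T_{\max}$ be an upper bound on $T(c)$.

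Consider one port that is always occupied and receives $\min(r_i,\omega)$ for a fixed $\omega\ge c$. Its type and absorbed energy form a Markov process that regenerates whenever a session starts. Its stationary law $\pi_\omega$ has density
\begin{equation}\label{eq:pi}
\frac{1}{\min(\psi(x),\omega)\,\E T(\omega)}
\end{equation}
with respect to the fleet distribution and Lebesgue measure on $[0,W)$. The stationary mean power is $\ell(\omega)=\E W/\E T(\omega)$, which is non-decreasing in $\omega$.

\begin{lemma}[Uniform mixing]\label{lem:mix}
For a diffuse fleet there is $K$ such that, for every $\omega\ge c$ and every initial state, the law at time $t$ is within $Ke^{-t/K}$ of $\pi_\omega$ in total variation.
\end{lemma}

\begin{proof}
Let $g\le F$ be the density of $T(\omega)$ and $\phi$ its characteristic function. For every $\theta$ and $v\ne0$, the probability that $vT(\omega)-\theta$ lies within $\iota\le1$ of $2\pi\mathbb{Z}$ is at most $2F\iota\,(T_{\max}+2/|v|)$. This is at most $1/2$ when $\iota$ is a small multiple of $\min(|v|,1)$. Since $|\phi(v)|=\E\cos(vT(\omega)-\theta)$ for some $\theta$, we get $|\phi(v)|\le e^{-\gamma'\min(v^2,1)}$ for a constant $\gamma'>0$. Also $\int|\phi|^2\le2\pi F$.

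Let $g_k$ be the $k$-fold convolution of $g$. For $|y|\le T_{\max}$, Plancherel's identity gives
\[
\|g_k-g_k(\cdot-y)\|_2^2\le\int|\phi|^{2k}\min(v^2y^2,4)\,dv=\mathcal{O}(k^{-3/2}).
\]
The support has length $\mathcal{O}(k)$, so the $L^1$ distance is $\mathcal{O}(k^{-1/4})$. Fix $k$ such that it is at most $1$.

Any two copies of the process start fresh sessions by time $T_{\max}$. They can therefore be coupled so that, with probability at least $1/2$, they start a session together by time $(k+1)T_{\max}$ and agree afterwards. Repeating the coupling proves the lemma.
\end{proof}

\subsubsection{Capacity}

Consider a saturated interval of length $H=n\tau$ between two resets. Shift it to $[0,H]$ and condition on the history at time $0$. Let $\omega_j=c(1+\xi)^j$, and let $J=\mathcal{O}(1/\xi)$ be the first index with $\omega_J\ge\pport$.

For $j\le J$, \emph{schedule $j$} uses the ceiling $\omega_l$ on $[l\tau,(l+1)\tau)$ for $l<j$ and the ceiling $\omega_j$ on $[j\tau,H]$. It ignores the station cap, so its ports are independent. All schedules use the same sequences of types. Let $L_j(t)$ be the total power in schedule $j$. Hoeffding's inequality \cite{hoeffding} shows that a sum of $n$ independent variables in $[0,\pport]$ deviates from its mean by more than $\xi nc/2$ with probability at most $2n^{-4}$.

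\emph{The tests are accurate.} We have $Ke^{-\tau/K}=o(\xi)$. By Lemma~\ref{lem:mix} and Hoeffding's inequality, with probability $1-o(1/n)$,
\begin{equation}\label{eq:test}
|L_j((j+1)\tau)-n\ell(\omega_j)|\le\xi nc\quad\text{for all }j\le J.
\end{equation}

\emph{The cap is not exceeded.} Call $j\ge1$ \emph{safe} if $\ell(\omega_{j-1})\le(1-3\xi)c$. By \eqref{eq:pi},
\[
\pi_{\omega_{j-1}}\le\vartheta\,\pi_{\omega_j},\qquad\vartheta=(1+\xi)\frac{\ell(\omega_{j-1})}{\ell(\omega_j)}\le2.
\]
The same domination holds for the laws of the paths run under $\omega_j$ from these two distributions.

The total variation of a port's power over a unit of time is bounded. By stationarity, its expected supremum under $\pi_{\omega_j}$ over an interval of length $1/n$ is at most $\ell(\omega_j)+\mathcal{O}(1/n)$. In schedule $j$, the law of each port at time $j\tau$ is within $o(\xi)$ of $\pi_{\omega_{j-1}}$. So for safe $j$, the expected supremum of its power over any later interval of length $1/n$ is at most
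\[
(1+\xi)\ell(\omega_{j-1})+o(\xi)\le(1-\xi)c.
\]
Apply Hoeffding's inequality to these suprema, and take a union bound over the $\mathcal{O}(JnH)=o(n^3)$ pairs of a schedule and an interval. With probability $1-o(1/n)$,
\begin{equation}\label{eq:cap}
L_j(t)\le nc\quad\text{for all safe }j\text{ and all }t\in[j\tau,H].
\end{equation}
For $j=0$ this inequality always holds.

\emph{The final ceiling is high enough.} Let $j^*$ be the first $j$ for which $j=J$ or $L_j((j+1)\tau)>(1-4\xi)nc$. Suppose that \eqref{eq:test} and \eqref{eq:cap} hold. Then $1,\dots,j^*$ are safe, the truncated requests always fit under the cap, and \textsc{Ceil-Opap} follows schedule $j^*$ exactly. Moreover, either $j^*=J$ or $\ell(\omega_{j^*})\ge(1-5\xi)c$. In both cases, by \eqref{eq:rates},
\begin{equation}\label{eq:rate}
n/\E T(\omega_{j^*})\ge(1-5\xi)\Lambda^*,
\end{equation}
where the expectation is over the type only.

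The time $(j^*+1)\tau$ is a stopping time at which $j^*$ is known. By \eqref{eq:wald}, the conditional expected number of later departures in schedule $j^*$ is at least
\[
\big(H-(J+1)\tau-T_{\max}\big)\,n/\E T(\omega_{j^*}).
\]
The first factor is $(1-o(\xi))H$, since $J/n=\mathcal{O}(\xi/\ln n)$. Outside an event of probability $o(1/n)$, \eqref{eq:rate} holds and the policy agrees with schedule $j^*$. Departure counts are always $\mathcal{O}(nH)$, and $\Lambda^*$ is proportional to $n$. For large $n$, the policy therefore has at least $(1-6\xi)\Lambda^*H$ expected departures in the interval. Lemma~\ref{lem:drift} completes the proof. $\square$

\subsection{Proof of Theorem \ref{thm:mew}}\label{app:mew}

In a saturated interval, let $\bar r=\frac1n\sum_ir_i$ and define a clock $v$ by $dt=\max(1,\bar r/c)\,dv$. On this clock every EV charges at its request, so the ports are independent copies of the process of Lemma~\ref{lem:mix} with $\omega=\infty$.

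Let $\chi$ be the stationary mean of $\max(1,\bar r/c)$. By Lemma~\ref{lem:mix}, $t/v\to\chi$ in probability. By the law of large numbers, the number of departures divided by $v$ tends to $n/\E T(\infty)$ in probability. Both limits are uniform in the initial state. Lemma~\ref{lem:drift}, with $H\to\infty$, shows that the capacity is at least $n/(\chi\,\E T(\infty))$.

In stationarity, $\bar r$ has mean $\ell=\ell(\infty)$ and standard deviation at most $(\pport-\pmin)/(2\sqrt n)$. Since $\E(\bar r-\ell)^+=\frac12\E|\bar r-\ell|$,
\[
\chi\le\max(1,\ell/c)\Big(1+\frac{\pport-\pmin}{4c\sqrt n}\Big).
\]
Finally, $n/(\max(1,\ell/c)\,\E T(\infty))=\Lambda^*$ by \eqref{eq:rates}. $\square$

\end{document}
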